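\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tb}{{\bf t}}
\newcommand{\lb}{{\boldsymbol\ell}}
\newcommand{\etab}{{\boldsymbol\eta}}
\newcommand{\heta}{\hat{\boldsymbol\eta}}
\newcommand{\teta}{\tilde{\boldsymbol\eta}}
\newcommand{\Ukd}{\mathcal U_{k,d}}
\newcommand{\Zk}{\mathring{\mathbb Z}^k}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pp}{\operatorname{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of adaptive almost full recovery\\ in sparse nonparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of $d$ variables is observed in Gaussian white noise of intensity $\eps$. It is a sparse sum of smooth
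$k$-variate components, and all but a negligible fraction of them are to be identified. Zhao, Turcicova and Stepanova
found the sharp boundary for this problem and proposed a Lepski-type selector that does not use the sparsity index.
We give a short, self-contained proof of their result. The upper bound needs only Chernoff's inequality and the
triangle inequality. The lower bound needs one Kullback--Leibler divergence and holds however fast $d$ grows.
Both arguments are uniform in $k$, so they also cover components of growing order. We keep the original selector and
the full range of models. One condition on the tuning parameters has to be amended when $\log d$ is a large power
of $1/\eps$: we show that the original statement is false there.

\bigskip
\noindent\textit{Keywords:} almost full selection, functional ANOVA model, Hamming risk, Lepski's method,
Fano's inequality

\noindent\textit{2020 MSC}: Primary: 62G08, Secondary: 62G20
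\end{abstract}

\section{Introduction}
This article gives a simpler proof of the main result of Zhao, Turcicova and Stepanova \cite{ZTS} on sparse signal
recovery. The data follow the Gaussian white noise model
\begin{equation}\label{model0}
dX_\eps(\tb)=f(\tb)\,d\tb+\eps\,dW(\tb),\qquad \tb\in[0,1]^d,
\end{equation}
in which the dimension $d=d_\eps$ tends to infinity as $\eps\to0$. We begin by recalling the setting of \cite{ZTS}.

\subsection{Sparsity conditions}
Let $1\le k<d$, let $\Ukd$ be the family of $k$-element subsets of $\{1,\dots,d\}$, and put
\[
N=\#\Ukd=\binom dk,\qquad L=\log N .
\]
The signal is $f(\tb)=\sum_{u\in\Ukd}\eta_uf_u(\tb_u)$, where $\tb_u=(t_j)_{j\in u}$ and $f_u$ integrates to zero in
each of its variables. The component $f_u$ is \textit{active} if $\eta_u=1$. For a fixed constant $C>1$ and a
\textit{sparsity index} $\beta\in(0,1)$, the vector $\etab=(\eta_u)$ lies in
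\[
H^\beta_{k,d}=\Big\{\etab\in\{0,1\}^{\Ukd}:\ \sum\nolimits_u\eta_u\le CN^{1-\beta}\Big\}.
\]

\subsection{Regularity conditions}
The coefficients $\theta_u=(\theta_{u,\lb})$ of $f_u$ in the tensor product trigonometric basis are indexed by
$\lb=(l_1,\dots,l_k)\in\Zk=(\mathbb Z\setminus\{0\})^k$. In this basis (\ref{model0}) becomes
\begin{equation}\label{model}
X_{u,\lb}=\eta_u\theta_{u,\lb}+\eps\xi_{u,\lb},\qquad \lb\in\Zk,\quad u\in\Ukd,
\end{equation}
with independent standard normal $\xi_{u,\lb}$. Fix $\sigma>0$ and let $c_\lb=(2\pi\|\lb\|)^\sigma$. Each $\theta_u$
belongs to $\Theta(r_\eps)$, where
\[
\Theta(r)=\Big\{\theta=(\theta_\lb):\ \sum\nolimits_\lb c_\lb^2\theta_\lb^2\le1,\ \ \|\theta\|\ge r\Big\},
\qquad 0<r\le(2\pi\sqrt k)^{-\sigma}.
\]
As in minimax signal detection \cite{IS03,IS05}, the strength of these signals is measured by
\begin{equation}\label{a}
a(r)=\inf_{\theta\in\Theta(r)}\Big(\frac1{2\eps^4}\sum\nolimits_\lb\theta_\lb^4\Big)^{1/2}.
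\end{equation}

\subsection{Problem statement}
A \textit{selector} $\teta$ is a statistic with values in $\{0,1\}^{\Ukd}$. Its maximum normalized Hamming risk is
\[
R(\teta)=\sup_{\etab\in H^\beta_{k,d}}\ \sup_{\theta_u\in\Theta(r_\eps),\,u\in\Ukd}N^{\beta-1}\E|\teta-\etab|,
\qquad |\teta-\etab|=\sum\nolimits_u|\tilde\eta_u-\eta_u|.
\]
In the terminology of \cite{GJWY}, the selector is \textit{almost full} if $R(\teta)\to0$. The result of \cite{ZTS} is
that the boundary for almost full selection is $a(r_\eps)=\sqrt{2\beta L}$, and that Lepski's method \cite{Lep}
attains it when $\beta$ is unknown.

The case $k=1$, including the use of Lepski's method, is due to Butucea and Stepanova \cite{BS}. Exact selection in
the same models was studied in \cite{ISt,ST1,ST2}. For a sparse Gaussian mean, adaptive almost full selection is
treated in \cite{ACR,BNST}. General lower bounds for the Hamming risk are given in \cite{BMNT,BNST}; to use them in
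model (\ref{model}), one still has to control the distribution of a likelihood ratio.

The proof of the upper bound in \cite{ZTS}, which follows \cite{BS}, estimates the number of disagreements between
every pair of candidate selectors and applies Bernstein's inequality to it. It also divides the signals into two
classes that need different tail bounds. We compare each candidate only with the true $\etab$, and use one tail bound
for all signals. The lower bound in \cite{ZTS} conditions a Bernoulli prior on the sparsity class, computes a Bayes
test, and takes the decisive estimate for the likelihood ratio from \cite{ST1}. We replace these steps by one
application of the data-processing inequality. Finally, we do not need the sharp asymptotics of (\ref{a}), or a
separate argument for growing $k$. No result of the papers just cited is used in our proofs.

The tools themselves are standard. Chernoff bounds for weighted $\chi^2$ statistics appear in \cite{GI,LM}. The
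random-sign prior and the form of the minimizer in (\ref{a}) come from minimax testing \cite{IS03}. Fano's method is
used in its data-processing form \cite{GMS}; it was applied to approximate support recovery in \cite{RG}. Our
divergence bound is the binary case of the I-MMSE calculation of \cite{GSV}.

\subsection{Notation}
Limits are taken as $\eps\to0$. The order $k=k_\eps$ may vary unless it is said to be fixed; in all cases
$N\ge d\to\infty$. The norm $\|\cdot\|$ is Euclidean, $x_+=\max(x,0)$, and $x\asymp y$ means that $x/y$ lies between
two positive constants. We write $\Pp_\theta$ for the law of a single block $(X_{u,\lb})_\lb$ with mean $\theta$, and
$\KL$ for the Kullback--Leibler divergence.

\section{Construction of an almost full selector}
The growth of the dimension enters through one quantity,
\begin{equation}\label{kappa}
\kappa=A^k\big(\eps^2L^{1+2\sigma/k}\big)^{k/(4\sigma+k)},\qquad A=\frac{7(2\pi e)^{2\sigma}}{1-4^{-\sigma}}.
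\end{equation}
The value of $A$ is chosen only for convenience. For fixed $k$, the condition $\kappa\to0$ is exactly the assumption
$\log\binom dk=o(\eps^{-2k/(2\sigma+k)})$ of \cite{ZTS}.

We now recall the selectors of \cite{ZTS}, writing $\delta$ for the parameter denoted there by $\epsilon$. For
$\alpha\in(0,1]$, let $r^*_\alpha$ solve $a(r^*_\alpha)=\sqrt{2\alpha L}$, and let $\theta^*(\alpha)$ attain the
infimum in (\ref{a}) for $r=r^*_\alpha$. Both exist by Lemma \ref{weights} below. The weights
\[
\omega_\lb(\alpha)=\frac{\theta^*_\lb(\alpha)^2}{2\eps^2a(r^*_\alpha)}
\qquad\text{satisfy}\qquad \sum\nolimits_\lb\omega_\lb(\alpha)^2=\frac12 .
\]
Given $\delta=\delta_\eps>0$, put
\[
S_u(\alpha)=\sum\nolimits_\lb\omega_\lb(\alpha)\big((X_{u,\lb}/\eps)^2-1\big),\qquad
T(\alpha)=\sqrt{(2\alpha+\delta)L},
\]
and let $\heta(\alpha)$ be the selector with components $\mathbf 1\{S_u(\alpha)>T(\alpha)\}$.

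Suppose it is known only that $\beta\in[b,B]\subset(0,1)$. Take the grid
\begin{equation}\label{grid}
\beta_m=b+(m-1)\rho,\quad 1\le m\le M=\lfloor(B-b)/\rho\rfloor+2,\qquad\text{where}\quad\rho L\to0,\quad\rho N\to\infty .
\end{equation}
Given $\tau=\tau_\eps>0$, put $v_m=N^{1-\beta_m}/\tau$. The adaptive selector is
\begin{equation}\label{lepski}
\heta=\heta(\beta_{\hat m}),\qquad
\hat m=\max\big\{m\le M:\ |\heta(\beta_m)-\heta(\beta_j)|\le v_j\ \text{ for all }j<m\big\}.
\end{equation}
We require of the tuning parameters that
\begin{equation}\label{tuning}
\delta\to0,\qquad\tau\to\infty,\qquad\tau=o\big(N^{\delta/2-4\kappa}\big).
\end{equation}
Whenever $\kappa\to0$, one may take $\delta=\sqrt\kappa+L^{-1/2}$ and $\tau=N^{\delta/4}$. This choice involves neither
$\beta$ nor $r_\eps$.

\section{Main results}
The first two theorems give the upper bound for known and for unknown $\beta$, and the third gives the lower bound.
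They are numbered as in \cite{ZTS}.

\begin{theorem}\label{known}
Let $\beta\in(0,1)$ and $\sigma>0$ be fixed, let $\kappa\to0$, and suppose that
\begin{equation}\label{above}
\liminf_{\eps\to0}\frac{a(r_\eps)}{\sqrt{2L}}>\sqrt\beta .
\end{equation}
If $\delta\to0$ and $(\delta-8\kappa)L\to\infty$, then $R(\heta(\beta))\to0$.
\end{theorem}

\begin{theorem}\label{adaptive}
Let $\beta\in[b,B]\subset(0,1)$ and $\sigma>0$ be fixed, let $\kappa\to0$, and suppose that {\rm(\ref{above})} holds.
Then the selector {\rm(\ref{grid})--(\ref{tuning})} satisfies $R(\heta)\le3/\tau$ for all small $\eps$. In particular,
$R(\heta)\to0$.
\end{theorem}

\begin{theorem}\label{lower}
Let $\beta\in(0,1)$ and $\sigma>0$ be fixed, and suppose that $\gamma:=\limsup a^2(r_\eps)/(2L)<\beta$. Then
\[
\liminf_{\eps\to0}\ \inf_{\teta}R(\teta)\ge C(1-\gamma/\beta)>0,
\]
where $\teta$ ranges over all selectors, randomized or not.
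\end{theorem}

Theorem \ref{lower} is stronger than its counterpart in \cite{ZTS}, because it does not assume $\kappa\to0$. For
fixed $k$, Theorems \ref{known} and \ref{adaptive} make the same assumptions on the model as their counterparts. The
only difference is the tuning, which in \cite{ZTS} is
\begin{equation}\label{old}
\delta\to0,\qquad\delta L\to\infty,\qquad\delta L=o(\log\eps^{-1}),\qquad\tau\to\infty,\qquad\tau=o(N^{\delta/2}).
\end{equation}
If $\kappa L=O(1)$, that is, if $\log d=O(\eps^{-k/(3\sigma+k)})$, then (\ref{old}) implies (\ref{tuning}), and our
theorems contain the original statements. For larger $d$ the tuning eventually has to change, as the next result
shows. It is not used in the proofs of the theorems.

\begin{proposition}\label{sharp}
Let $k$, $\sigma$ and $\beta\in[b,B]$ be fixed. Assume $\kappa\to0$ and {\rm(\ref{above})}, and tune the selectors by
{\rm(\ref{old})}. There is a constant $K$, depending only on $k,\sigma,b,B$, for which the following holds.
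\begin{enumerate}
\item[\rm(a)] If $\kappa L\le\frac18\log L$ for all small $\eps$, then $R(\heta(\beta))\to0$ and $R(\heta)\to0$.
\item[\rm(b)] If $\kappa L\ge K\log L$ for all small $\eps$, then $R(\heta(\beta))\to\infty$ and $R(\heta)\to\infty$.
\end{enumerate}
\end{proposition}

For example, $k=\sigma=1$ and $\log d\sim\eps^{-1/2}$ give $\kappa\asymp\eps^{1/10}$ and
$\kappa L\asymp\eps^{-2/5}$. This is a counterexample to Theorems 1 and 2 of \cite{ZTS} as stated. The step that fails
there is the replacement of $\exp\{-(\beta+\delta/2)L(1+o(1))\}$ by $O(N^{-\beta-\delta/2})$. Between (a) and (b),
$\log d$ varies only by a constant factor, and we do not decide what happens to the tuning (\ref{old}) in that window.
With the tuning (\ref{tuning}), the boundary found in \cite{ZTS} is attained throughout the range claimed there.

\section{Extensions}
Now let $f=f_\emptyset+\sum_{k=1}^s\sum_{u\in\Ukd}\eta_uf_u$, where $f_\emptyset$ is a constant and $s=s_\eps<d$ may be
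fixed or growing. The data consist of independent models (\ref{model}), one for each $k\le s$, and we mark the
quantities of order $k$ by a subscript. The risk of an aggregate selector $\teta=(\teta_1,\dots,\teta_s)$ is
\[
\mathcal R(\teta)=\sup\ \sum_{k=1}^sN_k^{\beta-1}\E|\teta_k-\etab_k|,
\]
with the supremum over all $\etab_k\in H^\beta_{k,d}$ and $\theta_u\in\Theta_k(r_{\eps,k})$, $u\in\Ukd$, $k\le s$. Put
$\gamma_\eps=\min_{k\le s}a_k^2(r_{\eps,k})/(2L_k)$.

\begin{theorem}\label{aggU}
Let $\beta\in[b,B]$ and $\sigma>0$ be fixed, and let $s=o(d)$, $s=o(\log\eps^{-1})$ and
$\eps^2(\log d)^{1+2\sigma}\to0$. Then $\max_{k\le s}\kappa_k\to0$. If $\liminf\gamma_\eps>\beta$, conditions
{\rm(\ref{grid})} and {\rm(\ref{tuning})} hold uniformly in $k\le s$, and $\sum_{k\le s}\tau_k^{-1}\to0$, then
$\mathcal R(\heta_1,\dots,\heta_s)\to0$.
\end{theorem}

\begin{theorem}\label{aggL}
Let $\beta\in(0,1)$ and $\sigma>0$ be fixed. If $\limsup\gamma_\eps<\beta$, then
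$\liminf_{\eps\to0}\inf_{\teta}\mathcal R(\teta)>0$.
\end{theorem}

Since $N_k\ge(d/s)^k$, a geometric series shows that $\sum_k\tau_k^{-1}\to0$ whenever $\tau_k\ge N_k^{\delta/8}$ and
$\delta\log(d/s)\to\infty$. Hence $\delta=\max_k\sqrt{\kappa_k}+\log^{-1/2}(d/s)$ and $\tau_k=N_k^{\delta/4}$ are always
admissible in Theorem \ref{aggU}.

Theorem 6 of \cite{ZTS}, on growing $s$, assumes $\delta\to0$, $\delta\log(d/s)\to\infty$ and
$N_k^{\delta/8}\ll\tau_k\ll N_k^{\delta/2}$, and also $\log\log d=o(s)$. The last condition gives
$L_k\le s\log d=\eps^{-o(1)}$, so $\max_k\kappa_kL_k\to0$ by (\ref{kappa}), and (\ref{tuning}) holds. That theorem,
with its conditions read uniformly in $k$, therefore follows from Theorem~\ref{aggU} with no change of tuning.
Theorem 4 of \cite{ZTS} is the case of fixed $s$, where Proposition \ref{sharp} describes the original tuning order by
order. Theorems 5 and 7 of \cite{ZTS} are contained in Theorem~\ref{aggL}.

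\section{Proofs of Theorems}
The upper bounds use two deterministic facts: the weights are small, and signals above the boundary raise the mean of
the statistic by a constant factor. For fixed $k$, bounds of this type are classical \cite{IS03,IS05} and are quoted
in \cite{ZTS}. The Appendix gives a direct proof for all $k$.

\begin{lemma}\label{weights}
Let $\kappa\le1\le L$ and $\alpha\in(0,1]$. Then $r^*_\alpha$ exists and is unique, and $\theta^*(\alpha)$ exists, has
finite support and is unique up to signs. Moreover:
\begin{enumerate}
\item[\rm(i)] $\max_\lb\omega_\lb(\alpha)\le\kappa/\sqrt L$;
\item[\rm(ii)] if $\alpha\le\gamma\le1$, $a(r)\ge\sqrt{2\gamma L}$ and $\theta\in\Theta(r)$, then, with
$K_0=K_0(\sigma)>0$,
\[
\eps^{-2}\sum\nolimits_\lb\omega_\lb(\alpha)\theta_\lb^2\ge\sqrt{2\alpha L}\,\big\{1+K_0\big(1-\sqrt{\alpha/\gamma}\,\big)\big\}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{tails}
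Let $0<b\le\beta<1$, $\kappa\to0$ and $\delta\to0$, and assume {\rm(\ref{above})}. There is a constant $\nu>0$ such
that, for all small $\eps$, all $\alpha\in[b,\beta]$ and all $\theta\in\Theta(r_\eps)$,
\[
\Pp_0\big(S_u(\alpha)>T(\alpha)\big)\le N^{-\alpha-\delta/2+4\kappa},\qquad
\Pp_\theta\big(S_u(\alpha)\le T(\alpha)\big)\le N^{-\nu}.
\]
\end{lemma}

\begin{proof}
Drop $u$ and $\alpha$ from the notation, and put $w=\max_\lb\omega_\lb$. For small $\eps$ we have $T^2\le2L$, so
$wT\le\sqrt2\kappa\le1/4$ by Lemma \ref{weights}(i). For real $h$ with $2hw<1$,
\begin{equation}\label{mgf}
\log\E_\theta e^{hS}=\psi(h)+\sum_\lb\frac{h\omega_\lb\theta_\lb^2/\eps^2}{1-2h\omega_\lb},\qquad
\psi(h)=-\sum_\lb\Big\{h\omega_\lb+\frac12\log(1-2h\omega_\lb)\Big\}.
\end{equation}
Since $-y-\log(1-y)\le y^2/2+2y^3/3$ on $[0,1/2]$ and $\sum\omega_\lb^2=1/2$, Chernoff's inequality gives
\begin{equation}\label{null}
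\log\Pp_0(S>T)\le\psi(T)-T^2\le-T^2/2+\tfrac43wT^3\le-T^2/2+4\kappa L .
\end{equation}
This is the first bound.

By (\ref{above}), there is a fixed $\gamma\in(\beta,1)$ with $a(r_\eps)\ge\sqrt{2\gamma L}$ for small $\eps$. Also
$T/\sqrt{2\alpha L}\to1$ uniformly in $\alpha$. By Lemma \ref{weights}(ii), there is a fixed $\lambda\in(0,1)$ such
that $\mu:=\eps^{-2}\sum\omega_\lb\theta_\lb^2\ge(1+2\lambda)T$ for small $\eps$. Take $h=\lambda T$. Then
$2hw\le\lambda/2$, and so $\mu/(1+2hw)\ge(1+\lambda)T$. The inequality $\log(1+y)\ge y-y^2/2$, $y\ge0$, gives
$\psi(-h)\le h^2/2$. Using (\ref{mgf}) at $-h$, we get
\[
\log\Pp_\theta(S\le T)\le hT+\frac{h^2}2-\frac{h\mu}{1+2hw}\le-\frac{\lambda^2T^2}2\le-\lambda^2bL.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{known}]
There are at most $N$ inactive and at most $CN^{1-\beta}$ active components. In the setting of Lemma \ref{tails}, it
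follows that
\begin{equation}\label{mean}
\E|\heta(\alpha)-\etab|\le N^{1-\alpha}\big(N^{4\kappa-\delta/2}+CN^{-\nu}\big),\qquad\alpha\in[b,\beta].
\end{equation}
Take $\alpha=b=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
All bounds below hold for small $\eps$, uniformly in the signal. Let $m_0$ be the largest index with
$\beta_{m_0}\le\beta$, and put $D_m=|\heta(\beta_m)-\etab|$. By (\ref{tuning}) and (\ref{mean}), $\E D_m\le v_m/8$ for
all $m\le m_0$. As $D_m$ is a sum of independent indicators, $\E e^{D_m}\le e^{(e-1)\E D_m}\le e^{v_m/4}$. Hence
\[
\Pp(D_m>v_m/2)\le e^{-v_m/4}\le e^{-v_{m_0}/4},\qquad m\le m_0 .
\]
Suppose that $D_m\le v_m/2$ for all $m\le m_0$. Then
$|\heta(\beta_{m_0})-\heta(\beta_j)|\le D_{m_0}+D_j\le v_j$ for all $j<m_0$, so $\hat m\ge m_0$. Now (\ref{lepski})
gives $|\heta-\etab|\le v_{m_0}+D_{m_0}\le\frac32v_{m_0}$. Otherwise the loss is at most $N$. Since $M\le N$,
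\[
\E|\heta-\etab|\le\tfrac32v_{m_0}+N^2e^{-v_{m_0}/4}.
\]
Here $N^{1-\beta-\delta/2}\le v_{m_0}\le N^{1-\beta+\rho}/\tau$. So the first term tends to infinity and the second to
zero. As $N^\rho\to1$, their sum is at most $3N^{1-\beta}/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $\theta\in\Theta(r_\eps)$. Let $Q$ be the law of a block with means $\pm\theta_\lb$, the signs being independent
and uniform. We first show that
\begin{equation}\label{KL}
\KL(Q,\Pp_0)\le\frac1{4\eps^4}\sum\nolimits_\lb\theta_\lb^4 .
\end{equation}
The divergence is additive over coordinates. For a coordinate with $x=\theta_\lb^2/\eps^2$, the likelihood ratio is
$e^{-x/2}\cosh(\theta_\lb X_\lb/\eps^2)$, so the divergence is $\phi(x)=\E\log\cosh V-x/2$, where $V=x+\sqrt x\,\xi$
and $\xi$ is standard normal. Gaussian integration by parts gives
\[
\phi'(x)=\E\tanh V-\tfrac12\E\tanh^2V,\qquad x>0.
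\]
The density of $V$ is $e^v$ times an even function, and $e^v(\tanh v-\tanh^2v)=\tanh v/\cosh v$ is odd. Therefore
$\E\tanh^2V=\E\tanh V$. Since $\tanh$ is odd and $1$-Lipschitz, $\phi'(x)=\frac12\E\tanh V\le x/2$. As $\phi(0)=0$,
we obtain $\phi(x)\le x^2/4$, which proves (\ref{KL}).

Let $n=\lfloor CN^{1-\beta}\rfloor$, so that $1\le n<N/2$ for small $\eps$. For $J\subset\Ukd$, let $\mathbb P_J$ be
the law of independent blocks distributed as $Q$ on $J$ and as $\Pp_0$ elsewhere. The set $\Theta(r_\eps)$ is
invariant under sign changes. So if $\#J\le n$, the expected number of errors of a selector $\teta$ under
$\mathbb P_J$ is at most $\Delta:=N^{1-\beta}R(\teta)$.

Draw $(J,u)$ uniformly among the pairs with $\#J=n-1$ and $u\notin J$. Then draw the data either from $\mathbb P_J$
or from $\mathbb P_{J\cup\{u\}}$, and let $q_0$ and $q_1$ be the respective probabilities that $\tilde\eta_u=1$. Given
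the active set, $u$ is uniform on the inactive indices in the first experiment and on the active indices in the
second. Hence
\[
q_0\le\Delta/(N-n),\qquad q_1\ge1-\Delta/n .
\]
The experiments differ in one block, so the divergence of the second from the first is $\KL(Q,\Pp_0)$. By the
data-processing inequality,
\[
\KL(Q,\Pp_0)\ge q_1\log\frac{q_1}{q_0}+(1-q_1)\log\frac{1-q_1}{1-q_0}\ge q_1\log\frac1{q_0}-\log2 .
\]
If $\Delta<n$, this gives $(1-\Delta/n)\log(N/n-1)\le\KL(Q,\Pp_0)+\log2$, and for $\Delta\ge n$ the same inequality is
trivial. Insert (\ref{KL}) and take the infimum over $\theta$:
\[
\Delta\ge n\Big(1-\frac{a^2(r_\eps)/2+\log2}{\log(N/n-1)}\Big).
\]
It remains to note that $n\sim CN^{1-\beta}$ and $\log(N/n-1)\sim\beta L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{aggU}]
We have $\kappa_1\to0$ by assumption. For $2\le k\le s$ and small $\eps$,
\[
\eps^2L_k^{1+2\sigma/k}\le\eps^2(s\log d)^{1+\sigma}\le s^{1+\sigma}\eps^{2\sigma/(1+2\sigma)}.
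\]
The outer exponent in (\ref{kappa}) is at least $1/(4\sigma+1)$, and $A^s=\eps^{-o(1)}$. Thus $\max_k\kappa_k\to0$.
Apply Theorem \ref{adaptive} to the order $k=k_\eps$ that maximizes $\tau_kR_k(\heta_k)$. For small $\eps$ it gives
$R_k(\heta_k)\le3/\tau_k$ for every $k\le s$, and we sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{aggL}]
Let $k=k_\eps$ attain the minimum defining $\gamma_\eps$, and set all components of other orders to zero. The data of
those orders are then independent noise, which only randomizes $\teta_k$. Theorem \ref{lower} applies.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{weights}]
\textit{The minimizer.} For $z\ge2$ put
\[
t=(4\pi^2kz^2)^\sigma,\qquad g_\lb=(1-c_\lb^2/t)_+,\qquad I_j=\sum\nolimits_\lb g_\lb^j,\qquad p=I_1/I_2>1,
\]
and define $r$, $\theta^*$, $\omega$ and $\bar a$ by
\[
\frac1{r^2}=\frac{\sum c_\lb^2g_\lb}{I_1}=t\Big(1-\frac1p\Big),\qquad
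(\theta^*_\lb)^2=\frac{r^2g_\lb}{I_1},\qquad
\omega_\lb=\frac{g_\lb}{\sqrt{2I_2}},\qquad
\bar a=\frac{r^2}{\eps^2p\sqrt{2I_2}} .
\]
Then $\|\theta^*\|=r$ and $\sum c_\lb^2(\theta_\lb^*)^2=1$. Any $\theta$ with $\sum c_\lb^2\theta_\lb^2\le1$ satisfies
$\sum g_\lb\theta_\lb^2\ge\|\theta\|^2-1/t$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{tangent}
\Big(\frac1{2\eps^4}\sum\theta_\lb^4\Big)^{1/2}\ge\eps^{-2}\sum\omega_\lb\theta_\lb^2
\ge\bar a\,\big\{1+p\big(\|\theta\|^2/r^2-1\big)\big\},
\end{equation}
with equality throughout at $\theta^*$. So $a(r)=\bar a$, and $\theta^*$ is a minimizer with weights $\omega_\lb$. It
is unique up to signs because the problem is strictly convex in $(\theta_\lb^2)$. Rescaling $\theta$ in (\ref{a})
shows that $a(r)/r^2$ is nondecreasing in $r$, so $a$ is strictly increasing where it is positive.

\textit{Existence and part {\rm(i)}.} The number $n_z$ of nonzero $g_\lb$ is at most
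$\sum_\lb e^{k-\|\lb\|^2/z^2}\le(e\sqrt\pi z)^k\le(5z)^k$. The points with all $|l_j|\le z/2$ show that
\begin{equation}\label{I2}
I_2\ge(1-4^{-\sigma})^2(z/2)^k .
\end{equation}
Suppose that $\bar a\le\sqrt{2L}$. By the Cauchy--Schwarz inequality, with $A_1=20(2\pi e)^{4\sigma}$,
\[
1=\Big(\sum c_\lb^2(\theta_\lb^*)^2\Big)^2\le t^2n_z\cdot2\eps^4\bar a^2\le(A_1z)^{4\sigma+k}\eps^4L .
\]
By (\ref{kappa}), $(\eps^4L)^{-1/(4\sigma+k)}=A^2(L/\kappa^2)^{1/k}$, and therefore
\begin{equation}\label{z}
z\ge(A^2/A_1)(L/\kappa^2)^{1/k}>2(1-4^{-\sigma})^{-2}(L/\kappa^2)^{1/k}>2 .
\end{equation}
Consequently $\bar a>\sqrt{2L}$ at $z=2$. Also $\bar a$ is continuous in $z$, and
$\bar a\le\eps^{-2}I_2^{-1/2}\to0$ as $z\to\infty$. So for each $\alpha\in(0,1]$ some $z$ gives
$\bar a=\sqrt{2\alpha L}$. For this $z$, (\ref{I2}) and (\ref{z}) give $I_2\ge L/\kappa^2$, which proves (i).

\textit{Part {\rm(ii)}.} Let $p_\alpha$ and $p_\gamma$ be the values of $p$ that correspond to $r^*_\alpha$ and
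$r^*_\gamma$. Applying (\ref{tangent}) at the radius $r^*_\gamma$ to the sequence $\theta^*(\alpha)$, we find
\[
\big(1-\sqrt{\alpha/\gamma}\,\big)/p_\gamma\le1-(r^*_\alpha/r^*_\gamma)^2\le(r^*_\gamma/r^*_\alpha)^2-1 .
\]
A sequence $\theta$ as in (ii) has $\|\theta\|\ge r^*_\gamma$. So (\ref{tangent}) at the radius $r^*_\alpha$ gives
(ii) with $p_\alpha/p_\gamma$ in place of $K_0$. It remains to show that $p\asymp k$ for $z\ge2$, with constants
depending only on $\sigma$.

Since $1-y^\sigma\asymp1-y$ on $[0,1)$, we have $p\asymp kz^2G_1/G_2$, where $G_j=\sum_\lb(kz^2-\|\lb\|^2)_+^j$. By
symmetry,
\[
kz^2G_1=G_2+kG_*,\qquad G_*=\sum\nolimits_\lb l_1^2(kz^2-\|\lb\|^2)_+ .
\]
There are absolute constants $K_1,K_2>0$ such that, for all real $y$,
\[
K_1\sum_{l\ne0}(y-l^2)_+^2\le\sum_{l\ne0}l^2(y-l^2)_+\le\sum_{l\ne0}(y-l^2)_++K_2\sum_{l\ne0}(y-l^2)_+^2 .
\]
Indeed, for $y\le4$ only $l=\pm1$ can contribute, and for $y\ge4$ the first two sums are both of order $y^{5/2}$. Take
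$y=kz^2-l_2^2-\dots-l_k^2$ and sum over $l_2,\dots,l_k$ to get $K_1G_2\le G_*\le G_1+K_2G_2$. Hence
\[
K_1kG_2\le kz^2G_1\le kG_1+(1+K_2k)G_2 .
\]
As $kG_1\le kz^2G_1/4$, it follows that $kz^2G_1/G_2\asymp k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
We sharpen (\ref{null}) by Cram\'er's change of measure. We use the notation of the proofs of Lemmas \ref{weights}
and \ref{tails}, and all estimates are uniform in $\alpha\in[b,B]$.

By (\ref{z}), $z\to\infty$. As $k$ is fixed, the Riemann sums $z^{-k}I_j$ converge to
$\int_{\mathbb R^k}(1-(\|x\|^2/k)^\sigma)_+^j\,dx$. So $p$ has a limit greater than $1$, and
$\sqrt L\asymp\bar a\asymp\eps^{-2}z^{-2\sigma-k/2}$. It follows that
$\sum\omega_\lb^3\asymp z^{-k/2}\asymp\kappa/\sqrt L$.

For $0\le h\le T$, the power series of $\psi$ gives $\psi(h)\ge h^2/2+\frac43h^3\sum\omega_\lb^3$ and
$h\le\psi'(h)\le h/(1-2hw)$. Thus $\psi'(h)=T$ for some $h\sim T$, and this $h$ minimizes $\psi(h)-hT$. Together with
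(\ref{null}), this shows that for some constant $K_3>0$,
\[
-T^2/2+K_3\kappa L\le\psi(h)-hT\le-T^2/2+4\kappa L .
\]
Let $\widetilde\Pp$ have density $e^{hS-\psi(h)}$ with respect to $\Pp_0$. Then
\[
\Pp_0(S>T)=e^{\psi(h)-hT}\int_0^\infty he^{-hy}\,\widetilde\Pp(0<S-T\le y)\,dy .
\]
Under $\widetilde\Pp$, the variables $X_\lb/\eps$ are independent centered normal with variances
$(1-2h\omega_\lb)^{-1}$. So $S-T$ is a sum of independent centered terms with total variance $V_2\to1$, whose third
absolute moments sum to $V_3=O(\sum\omega_\lb^3)=o(L^{-1/2})$. The Berry--Esseen theorem \cite[Chapter V]{Pet} states
that the distribution function of such a sum differs from that of $\mathcal N(0,V_2)$ by at most an absolute constant
times $V_3V_2^{-3/2}$. The integral therefore equals $(1+o(1))/(h\sqrt{2\pi})+o(L^{-1/2})\asymp L^{-1/2}$. Hence, for a
constant $K_4>0$,
\begin{equation}\label{two}
K_4^{-1}L^{-1/2}N^{K_3\kappa-\delta/2}\le N^\alpha\Pp_0(S>T)\le K_4L^{-1/2}N^{4\kappa-\delta/2}.
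\end{equation}

(a) Here $N^{4\kappa}\le\sqrt L$. By (\ref{two}), inequality (\ref{mean}) holds with $K_4$ in place of $N^{4\kappa}$.
The proofs of Theorems \ref{known} and \ref{adaptive} now apply under (\ref{old}).

(b) Take $K=2/K_3$, so that $N^{K_3\kappa}\ge L^2$. Since $\kappa L\ge1$ for small $\eps$, (\ref{kappa}) gives
$\log\eps^{-1}=O(\log L)$, and then (\ref{old}) gives $N^{\delta/2}=L^{o(1)}$. So the left side of (\ref{two}) tends to
infinity. Consider $\etab=\mathbf 0$. Taking $\alpha=\beta$ shows that $R(\heta(\beta))\to\infty$. By (\ref{lepski}),
we always have $|\heta-\heta(b)|\le v_1$, and therefore
\[
R(\heta)\ge N^{\beta-b}\Big\{N^b\Pp_0\big(S_u(b)>T(b)\big)-\tau^{-1}\Big\}\to\infty.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACR} K. Abraham, I. Castillo and \'E. Roquain. Sharp multiple testing boundary for sparse sequences.
arXiv:2109.13601.
\bibitem{BMNT} C. Butucea, E. Mammen, M. Ndaoud and A. B. Tsybakov. Variable selection, monotone likelihood ratio and
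group sparsity. arXiv:2112.15042.
\bibitem{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss.
\textit{Ann. Statist.} 46 (2018), 1837--1875.
\bibitem{BS} C. Butucea and N. Stepanova. Adaptive variable selection in nonparametric sparse additive models.
\textit{Electron. J. Stat.} 11 (2017), 2321--2357.
\bibitem{GI} G. Gayraud and Yu. Ingster. Detection of sparse additive functions. \textit{Electron. J. Stat.} 6 (2012),
1409--1448.
\bibitem{GJWY} C. R. Genovese, J. Jin, L. Wasserman and Z. Yao. A comparison of the lasso and marginal regression.
\textit{J. Mach. Learn. Res.} 13 (2012), 2107--2143.
\bibitem{GMS} S. Gerchinovitz, P. M\'enard and G. Stoltz. Fano's inequality for random variables. arXiv:1702.05985.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels.
\textit{IEEE Trans. Inform. Theory} 51 (2005), 1261--1282.
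\bibitem{ISt} Yu. I. Ingster and N. A. Stepanova. Adaptive variable selection in nonparametric sparse regression.
\textit{Zap. Nauchn. Sem. POMI} 408 (2012), 214--244.
\bibitem{IS03} Yu. I. Ingster and I. A. Suslina. \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models.}
Springer, New York, 2003.
\bibitem{IS05} Yu. I. Ingster and I. A. Suslina. On estimation and detection of smooth functions of many variables.
\textit{Math. Methods Statist.} 14 (2005), 299--331.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection.
\textit{Ann. Statist.} 28 (2000), 1302--1338.
\bibitem{Lep} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise.
\textit{Theory Probab. Appl.} 35 (1990), 454--466.
\bibitem{Pet} V. V. Petrov. \textit{Sums of Independent Random Variables.} Springer, Berlin, 1975.
\bibitem{RG} G. Reeves and M. Gastpar. Approximate sparsity pattern recovery: information-theoretic lower bounds.
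arXiv:1002.4458.
\bibitem{ST1} N. Stepanova and M. Turcicova. Exact variable selection in sparse nonparametric models.
\textit{Electron. J. Stat.} 19 (2025), 2001--2032.
\bibitem{ST2} N. Stepanova and M. Turcicova. Adaptive exact recovery in sparse nonparametric models.
\textit{Stat. Inference Stoch. Process.} 28 (2025), article 15.
\bibitem{ZTS} X. Zhao, M. Turcicova and N. A. Stepanova. Adaptive almost full recovery in sparse nonparametric models.
arXiv:2512.10488.
\end{thebibliography}

\end{document}
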